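# A Short Proof for the Capacity-C Torch Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the torch problem, $N$ people who share one torch must cross a bridge of capacity $C$ in the least possible time. Backhouse and Truong showed that a dynamic program solves the problem with $O(N^2)$ operations and $O(N^2/C)$ storage, and that some optimal solution has a special "ordered" form. We give a much shorter proof of both results under the same assumptions: $2\le C<N$, and the crossing times are non-negative, with ties allowed. One counting argument replaces an arbitrary sequence of crossings by a list of integers. Four arithmetical rules then turn the list into a path through the dynamic program. The correctness of Backhouse and Truong's integer-programming formulation follows from the same lemmas.

---

We consider the following problem.

> Persons $1$ to $N$ stand on the near side of a bridge with a single torch. A group of at most $C$ people may cross, in either direction, if it carries the torch. Person $p$ needs time $t.p$ to cross, and a group needs the time of its slowest member. Find a sequence of crossings that brings everyone to the far side in the least total time.

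Throughout, $2\le C<N$ and $0\le t.1\le\dots\le t.N$. (If $N\le C$, one crossing suffices. If $C=1<N$, there is no solution.)

Good sequences of crossings are easy to write down. The work lies in showing that nothing is better. Rote [Rot02] did this for capacity two, by disregarding the order in which the crossings are made. Backhouse [Bac08] extended that approach to arbitrary capacity and obtained a quadratic algorithm. Backhouse and Truong [BT15] simplified the algorithm and admitted equal and zero crossing times. Their proof first makes a sequence of crossings "regular" and shows that every regular bag of trips can be scheduled. It then reorganises the bag by a succession of exchanges of people between trips, and finally encodes the trips as pairs of numbers. We know of no proof for arbitrary capacity and crossing times other than those in these two papers.

More recently, Thang and Sayson [TS26] have studied the times $t.p=p$ with capacities two and three, and they refer to [Bac08, BT15] for the general case. Their lower bounds, like ours, apply directly to irregular sequences. For capacity two, their lemma 2.7 bounds the $j$th slowest forward trip by counting the people who can fit into the slower ones. This is the closest precedent we know for our lemma 10.

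The theorems below are Backhouse and Truong's. So are the equations, the representation of a trip by two numbers, the notion of "excess", and the scheduling method of section 4.3, which appears in their Java code. Our contribution is the lower-bound argument in sections 2 and 3. It passes to numbers at the outset, so that people never have to be exchanged between trips. No result from the literature is assumed.

## 1 Outline Strategy

### 1.1 Sequences and Bags

We use the vocabulary of [BT15]. A *trip* is a non-empty set of at most $C$ people. Its *leader*, $lead.T$, is its highest-numbered member, and its time is $t.(lead.T)$. A *putative sequence* is a sequence of alternately *forward* and *return* trips that obeys the rules and gets everyone across. It is *regular* if every forward trip has at least two members and every return trip has exactly one. One object *subsumes* another if its time (or cost) is no greater.

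Let $F$ be a bag (multiset) of trips, and let $f.p$ be the number of its trips that contain person $p$. We call $F$ *regular* if every trip has at least two members, every $f.p$ is at least $1$, and $|F|=1+\sum_p(f.p-1)$. Its time is then defined to be

$$\sum_{T\in F}t.(lead.T)\;+\;\sum_p\,(f.p-1)\times t.p\;.$$

The forward trips of a regular sequence form a regular bag that has the same time as the sequence.

Person $p$ is a *settler* if $f.p=1$ and a *nomad* if $f.p>1$. A trip is *pure* if it contains only settlers, *nomadic* if it contains only nomads, and *mixed* otherwise. It is *full* if it has $C$ members.

**Definition 1 (Ordered)** A regular bag is *ordered* if it has the following properties [BT15, definition 37].

(a) The nomads in any trip are persons $1..i$, for some $i\ge0$.

(b) For settlers $p\le q$, the leader of $p$'s trip is at most the leader of $q$'s trip.

(c) Every pure trip is full. So is every mixed trip, except perhaps the one with the least leader.

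(d) If $lead.T\le lead.U$, then $T$ has at most as many settlers as $U$. If, moreover, neither trip is nomadic, $T$ has at least as many nomads as $U$.

(e) If the mixed trip with the least leader is not full, it contains every nomad.

□

### 1.2 The Theorems

Put $t.0=0$ and $R.i=t.1+\dots+t.i$, so that $R.0=0$. Define

$$cost(i,n)=t.n+R.i\;,\qquad next(i,n)=i+\max(n-C,\,0)\;.\tag{2}$$

Informally, if persons $1..n$ have still to be dealt with, we send as many as possible across, including person $n$, and charge for the return of the $i$ fastest. This costs $cost(i,n)$ and leaves $next(i,n)$ people. Note that $next$ is monotonic in both arguments.

For integers $n\ge2$ and $e\ge0$ with $n+Ce\le N$, the equations of [BT15, section 4.5] are as follows. If $n\le C$,

$$s(n,0)=t.n\;.\tag{3}$$

If $n\le C$ and $e>0$,

$$s(n,e)=\min_{2\,\le\, i\,\le\,\min(n,\,e+1)}\big(cost(i,n)+s(i,\;e+1-i)\big)\;.\tag{4}$$

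If $n>C$,

$$s(n,e)=\min_{\max(0,\,C+2-n)\,\le\, i\,\le\,\min(C-1,\,e+1)}\big(cost(i,n)+s(n-C+i,\;e+1-i)\big)\;.\tag{5}$$

The main theorem is:

**Theorem 6** Suppose $2\le C<N$ and $0\le t.1\le\dots\le t.N$. Then the shortest total crossing time is $s(N,0)$. An optimal sequence can be constructed using $O(N^2)$ additions and comparisons and $O(N^2/C)$ storage locations. □

In [BT15] this rests on a structure theorem (their theorem 38). Here the structure theorem is a by-product.

**Theorem 7** Under the same assumptions, some optimal sequence is regular and has an ordered bag of forward trips. This bag subsumes every regular bag. □

### 1.3 Outline Transformations

The proof is a cycle of four transformations, none of which increases the time.

1. Lemma 10 turns any putative sequence into a list of integers, called a "plan".
2. Lemma 15 makes the plan "tidy".
3. Lemma 16 observes that a tidy plan is a path in the graph of equations (3)–(5).
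4. Lemma 18 turns any such path into a regular sequence.

## 2 Covers Versus Plans

The lower bound uses only the following information about a solution.

**Definition 8 (Cover)** A *cover* consists, for some $m$, of a bag of $m+1$ trips and a bag of $m$ people, called the *returners*. Each of the $N$ people must belong to strictly more of the trips than he or she has occurrences as a returner. The time of the cover is the sum of the times of the trips and the times of the returners, counted with multiplicity. □

Every putative sequence, regular or not, yields a cover with the same time: take its forward trips and the leaders of its return trips. This is a cover because everyone goes forward once more often than back. A regular bag also yields a cover with the same time: make $p$ a returner $f.p-1$ times.

**Definition 9 (Plan)** Given a list $i_1,\dots,i_m$ of integers in the range $0..C$, put

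$$n_0=N\;,\qquad n_j=next(i_j,\,n_{j-1})\quad(1\le j\le m)\;.$$

Each $n_j$ lies in the range $0..N$. The list is a *plan* if $n_m\le C$ and $i_1+\dots+i_m\ge m$. Its *cost* is

$$\sum_{j=0}^m t.n_j\;+\;\sum_{j=1}^m R.i_j\;.$$

□

The next lemma is the heart of the proof. The idea is to list the trips from slowest to fastest, and to charge each return to a trip whose member reappears further down the list.

**Lemma 10** Every cover is subsumed by a plan.

**Proof** List the trips as $F_0,\dots,F_m$ in non-increasing order of leader, and let $U_j=F_j\cup\dots\cup F_m$.

A person who belongs to $f$ of the trips belongs to exactly $f-1$ of the sets $F_{j-1}\cap U_j$ ($1\le j\le m$), one for each of those trips except the last on the list. The same person is a returner at most $f-1$ times. We can therefore choose sets

$$S_j\subseteq F_{j-1}\cap U_j\qquad(1\le j\le m)$$

so that each person belongs to exactly as many of them as he or she has occurrences as a returner. Put $i_j=|S_j|$. Then $0\le i_j\le C$ and $i_1+\dots+i_m=m$.

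We claim that $|U_j|\ge n_j$. For $j=0$, both sides equal $N$. For $j\ge1$,

$$\begin{array}{cl}
&|U_j|\\
\ge&\quad\{\ U_j\text{ includes the disjoint sets }S_j\text{ and }U_{j-1}\setminus F_{j-1}\ \}\\
&i_j+|U_{j-1}\setminus F_{j-1}|\\
\ge&\quad\{\ |F_{j-1}|\le C\ \}\\
&next(i_j,\,|U_{j-1}|)\\
\ge&\quad\{\ \text{induction, monotonicity of }next\ \}\\
&n_j\;.
\end{array}$$

In particular $n_m\le|F_m|\le C$, so the list is a plan.

Because of the way the trips are listed, $lead.F_j$ is the largest member of $U_j$. Hence $lead.F_j\ge|U_j|\ge n_j$, and trip $F_j$ takes time at least $t.n_j$. The members of $S_j$ are $i_j$ different people, so their times add up to at least $R.i_j$. Summing over $j$, the time of the cover is at least the cost of the plan.
□

**Example 11** Take the bag of [BT15, example 9], in which $N=9$, $C=3$ and the returners are $1$, $2$, $3$ and $7$. Listed by leader, its trips are

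$$\{7,8,9\}\,,\ \{3,6,7\}\,,\ \{3,4,5\}\,,\ \{1,2\}\,,\ \{1,2\}\;.$$

The sets $S_j$ are $\{7\}$, $\{3\}$, $\emptyset$ and $\{1,2\}$. The plan is thus $1,1,0,2$, and $n_0,\dots,n_4$ are $9,7,5,2,2$. □

## 3 Tidying a Plan

For a given plan, let $k$ be the least index such that $n_k\le C$. Since $n_0>C$, we have $1\le k\le m$. The definition of $next$ gives

$$n_j=n_{j-1}-C+i_j\quad(1\le j\le k)\;,\qquad n_j=i_j\quad(k<j\le m)\;.\tag{12}$$

Since $n_{k-1}>C$, it follows that

$$i_k<n_k\le C\;.\tag{13}$$

**Definition 14 (Tidy)** A plan is *tidy* if

(a) $i_1+\dots+i_m=m$,

(b) $i_1\le\dots\le i_k$, and

(c) $k=m$, or $n_k\ge i_{k+1}\ge\dots\ge i_m\ge2$.

□

**Lemma 15** Every plan is subsumed by a tidy plan.

**Proof** Writing out each $R.i_j$, regard the cost as a sum of terms of the form $t.p$. Apply the following rules for as long as possible, recomputing $k$ after each step.

1. *If $i_1+\dots+i_m>m$, subtract $1$ from a positive entry $i_j$.*

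   The last term of $R.i_j$ disappears. By monotonicity of $next$, none of $n_0,\dots,n_m$ increases.

2. *If $j>k$ and $i_j\le1$, delete the entry $i_j$.*

   The length falls by $1$ and the sum of the entries by at most $1$. The term $t.n_j$ and the terms of $R.i_j$ disappear. By (12), the other terms are unchanged.

3. *If $j<k$ and $i_j>i_{j+1}$, subtract $1$ from $i_j$ and add $1$ to $i_{j+1}$.*

   The number $n_j$ falls by $1$ but is still at least $C$. So $n_{j+1}$ is unchanged, as are all the other $n$'s. The terms $t.n_j$ and $t.i_j$ are replaced by $t.(n_j-1)$ and $t.(i_{j+1}+1)$, respectively.

4. *If $j>k$ and $i_j>n_k$, subtract $1$ from $i_j$ and add $1$ to $i_k$.*

   By (13), $i_k<n_k<i_j\le C$. So $n_k$ rises by $1$ but is still at most $C$, and the only other $n$ to change is $n_j$, which equals $i_j$. The three terms $t.n_k$, $t.n_j$ and $t.i_j$ are replaced by $t.(i_k+1)$, $t.(n_k+1)$ and $t.(i_j-1)$, respectively.

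In each case the result is a plan. Moreover, the sum changes only by the deletion of terms or the lowering of their arguments, and at least one such change occurs. Since $t$ is non-negative and monotonic, the cost does not increase. The process terminates because the number of terms plus the sum of their arguments strictly decreases.

When no rule applies, 14(a) and (b) hold, and $2\le i_j\le n_k$ for all $j>k$. By (12), an entry $i$ beyond position $k$ contributes $t.i+R.i$ to the cost wherever it stands. Sorting these entries into non-increasing order therefore establishes 14(c) at no cost.
□

## 4 Constructing an Optimal Sequence

### 4.1 The Graph of the Equations

Take as *nodes* the pairs $(n,e)$ with $n\ge2$, $e\ge0$ and $n+Ce\le N$, together with one terminal node. For each $i$ in the range of (4) or (5), draw an edge

$$(n,e)\;\longrightarrow\;(next(i,n),\;e+1-i)\;.$$

For $n\le C$, as in (3), draw an edge with $i=0$ from $(n,0)$ to the terminal node. In all cases the edge has *label* $(i,n)$ and length $cost(i,n)$.

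The target of an edge from (4) or (5) is indeed a node. The ranges of $i$ make its first component at least $2$ and its second at least $0$. If $i=0$ the value of $n+Ce$ is unchanged, and if $i\ge1$ neither component increases.

The graph is acyclic, because $n$ never increases, edges from (5) decrease $n$, and edges from (4) decrease $e$. Every non-terminal node has an outgoing edge: take $i=2$ in (4) and $i=1$ in (5).

By a *path* we mean a path from $(N,0)$ to the terminal node. Thus $s(N,0)$ is well defined and is the length of a shortest path.

### 4.2 Tidy Plans As Paths

**Lemma 16** Every tidy plan determines a path whose length is the cost of the plan. Its labels are $(i_1,n_0),\dots,(i_m,n_{m-1}),(0,n_m)$.

**Proof** Put $e_j=j-(i_1+\dots+i_j)$. Then $e_0=e_m=0$ and $e_j=e_{j-1}+1-i_j$. In a tidy plan any zero entries come first, so $e_j$ rises along those entries and never rises afterwards. As it ends at $0$, it is never negative. That is, $i_j\le e_{j-1}+1$ for all $j$.

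Next, $n_k\ge2$. If $k<m$, this is part of 14(c). If $k=m$, then $i_k\ge1$ by 14(a) and (b), and (13) applies. Since $n_j>C$ for $j<k$, and $n_j=i_j\ge2$ for $j>k$, every $n_j$ is at least $2$.

We now check that each step from $(n_{j-1},e_{j-1})$ to $(n_j,e_j)$ is an edge.

- For $j\le k$, we have $n_{j-1}>C$ and $i_j\le i_k<C$. Also, $n_j\ge2$ means that $i_j\ge C+2-n_{j-1}$. So $i_j$ is in the range of (5).
- For $j>k$, we have $2\le i_j\le n_{j-1}\le C$ and $e_{j-1}\ge i_j-1>0$. So $i_j$ is in the range of (4).

Finally, $n_m\le C$, so there is an edge from $(n_m,0)$ to the terminal node. The lengths of the edges add up to the cost of the plan, by (2).
□

### 4.3 Scheduling a Path

The label $(i,n)$ of an edge stands for return trips by each of persons $1..i$, together with the forward trip

$$fwd(i,n)=\{1..i\}\cup\{next(i,n)+1\,..\,n\}\;.\tag{17}$$

If $n\le C$, this trip is $\{1..n\}$. If $n>C$, it consists of the $i$ fastest and the $C-i\ge1$ slowest of persons $1..n$. Either way, it has leader $n$ and between $2$ and $C$ members.

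**Lemma 18** For every path there is a regular sequence that consists of exactly the trips its labels stand for. The time of the sequence is the length of the path.

**Proof** Follow the path while maintaining this invariant:

> At node $(n,e)$ the torch is on the near side. The people on that side are persons $1..n$ and a further $e$ disjoint *waiting groups*, each of $C$ people.

The invariant holds at $(N,0)$. Consider an edge with label $(i,n)$ from $(n,e)$ to a non-terminal node.

If $i=0$, then $n>C$. Declare $fwd(0,n)$ to be a waiting group. Nobody moves.

If $i\ge1$, send $fwd(i,n)$ across. Then let persons $1..i$ return one at a time, sending one waiting group across between each two successive returns. There are enough groups because $i-1\le e$.

In both cases, the near side now holds the torch, persons $1..next(i,n)$ and $e+1-i$ waiting groups, so the invariant is maintained.

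The last edge leaves a node $(n,0)$ with $n\le C$. No group is waiting, and the trip $fwd(0,n)=\{1..n\}$ completes the crossing. Each label $(i,n)$ has accounted for one forward trip of time $t.n$ and for return trips of total time $R.i$.
□

**Example 19** Two applications of rule 3 turn the plan of example 11 into the tidy plan $0,1,1,2$. Its path visits $(9,0)$, $(6,1)$, $(4,1)$, $(2,1)$ and $(2,0)$. Marking forward trips with $+$ and return trips with $-$, the resulting sequence is

$$+\{1,5,6\};\ -\{1\};\ +\{1,3,4\};\ -\{1\};\ +\{1,2\};\ -\{1\};\ +\{7,8,9\};\ -\{2\};\ +\{1,2\}\;.$$

□

### 4.4 Dynamic-Programming Solution

**Proof of theorem 6** By lemmas 10, 15 and 16,

$$\text{every cover has time at least }s(N,0)\;.\tag{20}$$

The same therefore holds of every putative sequence. Lemma 18, applied to a shortest path, gives a sequence whose time is exactly $s(N,0)$.

The graph has at most $N(N/C+1)\le 2N^2/C$ non-terminal nodes, each with at most $C$ outgoing edges. After tabulating $R$, evaluate $s$ in lexicographic order of $(n,e)$ and record a best edge at each node. This takes $O(N^2)$ operations and $O(N^2/C)$ storage locations. The recorded edges give a shortest path, which lemma 18 converts to a sequence. A regular sequence has fewer than $N$ return trips, so its trips have fewer than $3N$ members in total, and writing it out stays within both bounds.
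□

The main theorem is now proved. The next two subsections read off the other optimality results of [BT15].

### 4.5 Ordered Bags

**Proof of theorem 7** Apply lemmas 10, 15, 16 and 18, in turn, to an optimal sequence. The result is a regular sequence, again optimal, that comes from a tidy plan. By (20), its bag of forward trips subsumes every regular bag. It remains to check that this bag is ordered.

By (12) and (17), the bag consists of the trips

$$G_j=\{1..i_j\}\cup\{n_j+1\,..\,n_{j-1}\}\quad(1\le j\le k)\;,\qquad H=\{1..n_k\}\;,\qquad\{1..i_j\}\quad(k<j\le m)\;.$$

The nomads are persons $1..b$, where $b$ is the largest entry of the plan. By (13) and definition 14, $1\le b\le n_k$. Hence:

- $G_j$ is full. Its nomads are $1..i_j$, and its settlers form the non-empty interval $n_j+1\,..\,n_{j-1}$.
- $H$ contains every nomad. Its settlers, if any, are $b+1\,..\,n_k$.
- The remaining trips are nomadic.

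This gives 1(a), (b), (c) and (e).

For 1(d), the leaders strictly decrease along $G_1,\dots,G_k,H$. The numbers of nomads in these trips are $i_1\le\dots\le i_k\le b$, and the numbers of settlers are $C-i_1\ge\dots\ge C-i_k\ge n_k-b$. A nomadic trip has no settlers, and its leader is less than the leader of any trip that has a settler.
□

### 4.6 Integer-Programming Solution

Consider a bag $B$ of pairs $(i,n)$, each satisfying $2\le n\le N$, $0\le i\le\min(n,C)$, and $i<C$ if $n>C$. Each pair stands for trips as in section 4.3, and the cost of $B$ is the sum of $cost(i,n)$ over its pairs.

Call $B$ *regular* if forward trips outnumber return trips by exactly one, both in total and for each person. These conditions are linear in the multiplicities of the pairs, and they form the integer program of [BT15, section 4.4]. Call $B$ *semi-ordered* if, in addition, each person numbered above $C$ goes forward exactly once, and

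$$1+\sum_{(i,n)\in B,\ n\le q}(i-1)\;\ge\;0\qquad(2\le q\le N)\;.\tag{21}$$

The following is theorem 88 of [BT15].

**Theorem 22** Under the assumptions of theorem 6, the shortest total crossing time is also the least time or cost within each of four classes: regular bags of trips, ordered bags of trips, regular bags of pairs, and semi-ordered bags of pairs.

**Proof** A member of any of the four classes yields a cover whose time equals its own time or cost. So, by (20), none does better than $s(N,0)$.

Theorem 7 shows that this value is attained in the first two classes. For the other two, let $B$ be the bag of labels of a shortest path. By lemma 18, $B$ is regular, and only persons numbered at most $C$ ever return. Since $n$ never increases along a path, the pairs with $n\le q$ label a final segment of it. If the segment is empty, the left side of (21) is $1$. If the segment starts at node $(n,e)$, the sum telescopes and the left side is $e$. So $B$ is semi-ordered.
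□

## 5 Conclusion

The correctness of the quadratic algorithm comes down to one counting argument, four rules on lists of integers, and one invariant.

The saving has three sources. First, charging a return trip to its leader makes a separate reduction to regular sequences unnecessary. Second, listing the forward trips by leader and counting the sets $U_j$ shows in one step that the fastest people should return and that the slowest should be grouped together. In [BT15], this takes several exchange arguments, each of which must preserve what the earlier ones achieved. Third, only paths have to be scheduled. We neither need nor reprove the fact that every regular bag, optimal or not, is the bag of forward trips of some regular sequence [BT15, theorem 30].

The algorithm itself is unchanged, and we have not addressed Backhouse and Truong's question of whether a linear-time or linear-space algorithm exists.
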